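\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}_{\mathcal{E}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A maximum principle without concavity]{A sufficient maximum principle without concavity for scalar jump diffusions of unbounded variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93E20, 60G51; Secondary 60H10, 49K45}
\keywords{Sufficient maximum principle; nonconcave Hamiltonian; pure jump noise; unbounded variation; infinite horizon; partial information}

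\begin{abstract}
We remove concavity from the sufficient maximum principle with infinite horizon for a scalar state with bounded drift and additive, observed noise of unbounded variation. No Brownian part is needed, and the reward may depend on a partially observed environment independent of the driving noises. We assume a uniform transversality condition, together with either a weighted lower bound on the curvature of the Hamiltonian or an integral condition on the noise. Among integrable L\'evy noises the criterion is exact: for each one of bounded variation the principle fails, at every discount rate.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a controller with information flow $\cE_t$ steers a jump diffusion $X(t)$ so as to maximize
\[
J(u)=E\left[\int_0^\infty f(t,X(t),u(t),\omega)\,dt\right].
\]
Haadem, {\O}ksendal and Proske \cite[Theorem 4.1]{HOP} show that, under transversality and integrability conditions, a control which maximizes the conditional Hamiltonian is optimal, provided that the Hamiltonian is concave in the state and the control. Concavity of the Hamiltonian, or of its maximum, is also assumed in the finite horizon results \cite{FOS,BO} and in the infinite horizon results \cite{MV,BKTS,DLLZ}. It excludes, for instance, growth models with increasing returns.

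We ask which noises make concavity unnecessary. We consider a scalar equation
\[
dX(t)=b(t,X(t),u(t),\omega)\,dt+dL(t)
\]
with bounded drift, in which the controller observes the noise $L$. The answer is that $L$ should have \emph{unbounded variation}. Theorem \ref{thm:main} shows that the conditional maximum condition then implies global optimality, if the adjoint process satisfies $\liminf_{t\to\infty}t\|p(t)\|_\infty=0$ and one of two side conditions holds. The first covers finite horizons and discount rates $\rho>2\sup b_x$. The second covers stable noise of index $\alpha>1$ and puts no restriction on the discount rate. The control set is any separable metric space, the maximizer of the Hamiltonian may be discontinuous or nonunique, and the control need not be a feedback.

Theorem \ref{thm:sharp} gives a counterexample for every integrable L\'evy noise of bounded variation. Thus the principle holds for normal inverse Gaussian noise and fails for variance gamma noise. For tempered stable noise it holds exactly when $\alpha\ge1$.

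Our theorem does not contain that of \cite{HOP}, which allows vector states, controlled noise and any subfiltration. Section 5 shows that, once concavity is removed, one can drop neither the restriction to a scalar state nor the observation of $L$.

The closest earlier results known to us require a nondegenerate Brownian part. On a finite horizon, Delarue's uniqueness theorem \cite{Del} identifies the solution of the Hamiltonian system when its coefficients are Lipschitz. See also \cite{Hau} for extremal controls of diffusions and \cite{NX} for some systems with measurable coefficients. Frankel and Pauzner \cite{FP} showed that Brownian shocks remove the multiplicity of equilibria in a coordination model, and our counterexample uses threshold strategies like theirs. The same borderline for the noise occurs in \cite{TTW}, for uniqueness of equations driven by stable processes, and in \cite{DKSV}, for shocks in the Burgers equation with a regular symmetric jump kernel.

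In the proof we form upper and lower envelopes of the values which the adjoint process takes over a given state. Envelopes of solutions were used for forward-backward equations in \cite{MZZ}. Ours satisfy a scalar conservation law, as inequalities, provided that they have no jumps. They also have finite energy, and a jump has infinite energy exactly when $L$ has unbounded variation. The envelopes must then coincide, and their common value yields a verification argument. We use the sup-convolution of \cite{LL} and the cone estimate of \cite{Kru}.

Section 2 describes the problem and Section 3 studies the envelopes. The sufficient maximum principle and its sharpness are proved in Section 4. Section 5 contains examples. In Section 6 we add the classical necessary condition and obtain a characterization of optimality.

\section{Preliminaries}

All filtrations satisfy the usual conditions. Let $(\Omega,\cF,\{\cF_t\},P)$ carry a real $\cF_t$-Brownian motion $B$ and an $\cF_t$-Poisson random measure $N$, with compensated measure $\tilde N(dz,dt)=N(dz,dt)-\nu(dz)dt$. The state $X=X^u$ solves
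\begin{equation}\label{eq:state}
\begin{aligned}
dX(t)&=b(t,X(t),u(t))\,dt+dL(t),\qquad X(0)=x_0\in\R,\\
L(t)&=\int_0^t\sigma(s)\,dB(s)+\int_0^t\!\int_{\R_0}\theta(s,z)\,\tilde N(dz,ds).
\end{aligned}
\end{equation}
The coefficients may depend on $\omega$. Let $\cG_t\subset\cF_t$ be any filtration independent of $(B,N)$. It represents what is known about the environment. The information of the controller is
\[
\cE_t=\cG_t\vee\cF^{B,N}_t\subset\cF_t .
\]
The class $\cA$ consists of the $\cE_t$-predictable processes with values in a separable metric space $U$. We assume throughout:

\begin{enumerate}
\item[\textbf{A1}] $b,\sigma,\theta$ are $\cG_t$-predictable and $f$ is $\cF_t$-predictable. There is a $\cG_t$-predictable $\bar f$ with $E[f(t,x,v)\mid\cE_t]=\bar f(t,x,v)$ for a.e.\ $t$ and all $(x,v)$.
\item[\textbf{A2}] $b,f,\bar f$ are $C^2$ in $x$. They and their first $x$-derivatives are continuous in $(x,v)$. Their values at $x=0$, their first two $x$-derivatives, $\sigma$ and $\int(\theta^2\wedge|\theta|)\,d\nu$ are uniformly bounded on bounded time intervals. Moreover $|b|\le\Lambda$ for a constant $\Lambda>0$, and $E\int_0^\infty|f(t,X^u,u)|\,dt<\infty$ for all $u\in\cA$.
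\end{enumerate}

So the reward may depend on a hidden process, about which $\cG_t$ gives delayed, noisy or no information. We say that the noise has \emph{unbounded variation} if
\begin{equation}\label{eq:UV}
\sigma(t)\ne0\quad\text{or}\quad\int_{\R_0}(|\theta(t,z)|\wedge1)\,\nu(dz)=\infty,\qquad\text{for a.e. }(t,\omega).
\end{equation}

The terms $\sigma q+\int\theta r\,d\nu$ in the Hamiltonian of \cite{HOP} depend here on neither $x$ nor $v$. We omit them and put
\[
H(t,x,v,p)=f(t,x,v)+b(t,x,v)p .
\]
A control $\hat u\in\cA$ with state $\hat X$ is called \emph{extremal} if there are a c\`adl\`ag $\cF_t$-adapted process $\hat p$, a local martingale $\mathcal N$ and a locally bounded deterministic Borel function $R$ such that
\begin{gather}
d\hat p(t)=-H_x(t,\hat X(t),\hat u(t),\hat p(t))\,dt+d\mathcal N(t),\qquad|\hat p(t)|\le R(t),\label{eq:adj}\\
E[H(t,\hat X(t),\hat u(t),\hat p(t))\mid\cE_t]\ge E[H(t,\hat X(t),v,\hat p(t))\mid\cE_t],\label{eq:max}
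\end{gather}
the latter for all $v\in U$ and a.e.\ $(t,\omega)$. The adjoint equation of \cite{HOP} is the case $d\mathcal N=q\,dB+\int r\,\tilde N(dz,dt)$.

Fix an extremal control. Let $p$ be the optional projection of $\hat p$ on $\cE_t$, and set
\begin{gather*}
\bar H(t,x,v,y)=\bar f(t,x,v)+b(t,x,v)y,\qquad h(t,x,y)=\sup_{v\in U}\bar H(t,x,v,y),\\
\beta(t)=b(t,\hat X(t),\hat u(t)),\qquad\gamma(t)=\bar H_x(t,\hat X(t),\hat u(t),p(t)).
\end{gather*}
Every state $X^u$ is $\cE_t$-adapted, so $J$ is unchanged when $f$ is replaced by $\bar f$. Conditioning in \eqref{eq:adj} and \eqref{eq:max} gives $|p(t)|\le R(t)$ and
\begin{gather}
p(t)+\int_0^t\gamma(s)\,ds\quad\text{is an $\cE_t$-martingale},\label{eq:mart}\\
\bar H(t,\hat X(t),\hat u(t),p(t))=h(t,\hat X(t),p(t))\quad\text{for a.e. }(t,\omega).\label{eq:max2}
\end{gather}
By A2 we can choose locally bounded deterministic Borel functions $\lambda,\kappa\ge0$ such that, for a.e.\ $(t,\omega)$,
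\begin{equation}\label{eq:lk}
b_x(t,x,v)\le\lambda(t),\qquad\bar H_{xx}(t,x,v,y)\ge-\kappa(t)\qquad\text{for all $x,v$ and }|y|\le R(t).
\end{equation}

The function $h(t,\cdot,\cdot)$ is $\Lambda$-Lipschitz in $y$. It is also locally semiconvex on $\R^2$, that is, locally convex after addition of a quadratic. Hence its subdifferential $\partial h$ has a closed graph, and its one-sided directional derivative $h'(z;e)=\max_{g\in\partial h(z)}g\cdot e$ is upper semicontinuous in $(z,e)$; see \cite[\S\S23--24]{Roc}.

We need three facts about the noise. First, if a bounded variable $\Theta$ is measurable with respect to $\cG_\infty$ and the increments of $(B,N)$ after time $s$, then independence gives
\begin{equation}\label{eq:ind}
E[\Theta\mid\cE_s]=E[\Theta\mid\cG_s].
\end{equation}

Second, given $\cG_\infty$, the increment $L_{s,t}=L(t)-L(s)$ is independent of $\cE_s$ and has an infinitely divisible law $\mu_{s,t}$. An infinitely divisible law on $\R$ has full support if it has a Gaussian part or if its L\'evy measure does not integrate $|z|\wedge1$ \cite[Theorem 24.10]{Sato}. Under \eqref{eq:UV} this applies to $\mu_{s,t}$ for all $s<t$.

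Third, the Fourier transform of $\mu_{s,t}$ has modulus $\exp(-\int_s^t\Psi_r(k)\,dr)$, where
\[
\Psi_t(k)=\tfrac12\sigma(t)^2k^2+\int_{\R_0}\big(1-\cos(k\theta(t,z))\big)\,\nu(dz).
\]
For $v\in L^2(\R)$ with Fourier transform $\hat v$ we define the energy
\begin{equation}\label{eq:D}
\begin{aligned}
\cD_t(v)&=\frac1\pi\int\Psi_t(k)|\hat v(k)|^2dk\\
&=\sigma(t)^2\int|v'|^2dx+\iint|v(x+\theta(t,z))-v(x)|^2\,dx\,\nu(dz).
\end{aligned}
\end{equation}
The first term on the last line is $0$ if $\sigma(t)=0$, and is infinite if $\sigma(t)\neq0$ and $v\notin H^1$. The energy is lower semicontinuous on $L^2$.

\section{Envelopes of the adjoint process}

In this section we assume \eqref{eq:UV}. We fix an extremal control, a time $T<\infty$ and a positive absolutely continuous function $C$ on $[0,T]$ with
\begin{equation}\label{eq:C}
C'(t)=-2\lambda(t)C(t)-\kappa(t).
\end{equation}

For $t>0$ let $\Gamma_t\subset\R^4$ be the support of the conditional law, given $\cG_\infty$, of
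\[
a(t)=(\hat X(t),p(t),\beta(t),\gamma(t)).
\]
We write its points as $a=(\xi,\varpi,\beta,\gamma)$. The last three coordinates are bounded, $|\varpi|\le R(t)$, and $a(t)\in\Gamma_t$ a.s. The conditional law is obtained by integrating out $(B,N)$. The maxima over $\Gamma_t$ used below are essential suprema for this law, or limits of such. They are therefore jointly measurable in all variables and $\cG_t$-measurable for fixed $t$. The set $\Gamma_t$ has two further properties.

\begin{enumerate}
\item[($\Gamma1$)] For each $t>0$, a.s., every $\xi\in\R$ is the first coordinate of a point of $\Gamma_t$.
\item[($\Gamma2$)] For a.e.\ $(t,\omega)$, all points of $\Gamma_t$ satisfy $(\gamma,\beta)\in\partial h(t,\xi,\varpi)$.
\end{enumerate}

Indeed, $|\hat X(t)-\hat X(s)-L_{s,t}|\le\Lambda(t-s)$ and $\mu_{s,t}$ has full support. Taking $s$ close to $t$, we see that the conditional law of $\hat X(t)$ charges every interval. The projection of $\Gamma_t$ is closed, which proves ($\Gamma1$). By \eqref{eq:max2}, $\bar H(t,\cdot,\hat u(t),\cdot)$ touches $h$ from below at $(\hat X(t),p(t))$. Since $\partial h$ has a closed graph, ($\Gamma2$) follows.

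Define the envelopes
\begin{align*}
M(t,x)&=\max\{\varpi-C(t)(x-\xi):a\in\Gamma_t,\ \xi\le x\},\\
m(t,x)&=\min\{\varpi+C(t)(\xi-x):a\in\Gamma_t,\ \xi\ge x\}.
\end{align*}
The functions $M+Cx$ and $m+Cx$ are nondecreasing in $x$, and $M$ is upper semicontinuous in $x$. By ($\Gamma1$) and $a(t)\in\Gamma_t$,
\begin{equation}\label{eq:order}
-R(t)\le m\le M\le R(t),\qquad m(t,\hat X(t))\le p(t)\le M(t,\hat X(t)).
\end{equation}
Let $\eta\in C_c^\infty(\R)$ be nonnegative with integral one. For a bounded field $w$ we write
\[
w^\eta(t,\cdot)=\eta*w(t,\cdot),\qquad h^\eta_w(t,\cdot)=\eta*h(t,\cdot,w(t,\cdot)).
\]
On $(0,T]$ the fields $w^\eta$ and $\partial_xh^\eta_w$ are bounded and uniformly Lipschitz in $x$.

\begin{theorem}[Continuity and conservation]\label{thm:env}
Under the above assumptions the following hold.
\begin{enumerate}
\item[(i)] For a.e.\ $(t,\omega)$ the functions $M(t,\cdot)$ and $m(t,\cdot)$ are continuous. For each $\chi\in C_c^\infty(\R)$ the quantity
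\[
E\int_0^T\big[\cD_t(\chi M(t,\cdot))+\cD_t(\chi m(t,\cdot))\big]dt
\]
has a finite bound which does not depend on the choice of $C$.
\item[(ii)] For $0<s<t\le T$ and every $\cE_s$-measurable real variable $x$,
\begin{equation}\label{eq:cons}
M^\eta(s,x)\le E\Big[M^\eta(t,x+L_{s,t})+\int_s^t\partial_xh^\eta_M(r,x+L_{s,r})\,dr\Bigm|\cE_s\Big].
\end{equation}
The reverse inequality holds for $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
The reflection $(x,p)\mapsto(-x,-p)$ preserves the assumptions and exchanges the two envelopes, so we treat only $M$. Put $R_T=\sup_{[0,T]}R$. Below, $\eps\in(0,1]$ tends to $0$ along a sequence.

\medskip
\emph{Step 1: regularization.} Let $\varphi(t,y)=C(t)y+(y^-)^2/(2\eps)$, and put
\begin{gather*}
Z(t,x,a)=\varpi-\varphi(t,x-\xi),\\
D(t,x,a)=\gamma-\beta\varphi_y(t,x-\xi)+C'(t)(x-\xi),\\
M_\eps(t,x)=\max_{a\in\Gamma_t}Z,\qquad A_\eps(t,x)=\max\{D:a\in\Gamma_t,\ Z=M_\eps(t,x)\}.
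\end{gather*}
With $\tilde M=M+Cx$ and $\tilde M_\eps=M_\eps+Cx$ we have
\begin{equation}\label{eq:supc}
\tilde M_\eps(t,x)=\max_{z\in\R}\Big\{\tilde M(t,z)-\frac{(z-x)^2}{2\eps}\Big\}.
\end{equation}
Thus $M\le M_\eps\le R+C^2\eps/2$ and $M_\eps\downarrow M$. A maximizer of $Z$ has $\varphi(t,x-\xi)\le2R_T$, so
\begin{equation}\label{eq:near}
-d_\eps\le x-\xi\le2R_T/C(T),
\end{equation}
with deterministic numbers $d_\eps\to0$. Hence, for fixed $\eps$, the field $A_\eps$ is bounded and $M_\eps$ is uniformly Lipschitz in $x$, with $\partial_xM_\eps\ge-C$. Where $M_\eps(t,\cdot)$ is differentiable, every maximizer has $\varphi_y=-\partial_xM_\eps$, and therefore
\begin{equation}\label{eq:Dform}
D=\gamma+\beta\,\partial_xM_\eps+C'(t)(x-\xi).
\end{equation}
Since $|\partial_xM_\eps|\le\partial_xM_\eps+2C$, it follows that
\begin{equation}\label{eq:BV}
\sup_{y\in\R}\int_y^{y+1}|A_\eps(t,x)|\,dx\le c_C,
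\end{equation}
where $c_C$ depends on $C$ but not on $(\eps,t,\omega)$.

\medskip
\emph{Step 2: an inequality for $M_\eps$.} We claim that for $0<s<t\le T$ and $x\in\R$,
\begin{equation}\label{eq:sub}
M_\eps(s,x)\le E\Big[M_\eps(t,x_t)+\int_s^tA_\eps(r,x_r)\,dr\Bigm|\cG_s\Big],\qquad x_r=x+L_{s,r}.
\end{equation}
For $n\ge1$ let
\[
A_{\eps,n}(t,x)=\max_{a\in\Gamma_t}\{D-n(M_\eps-Z)\}.
\]
Since $C'\le0$, the maximizers have $|x-\xi|$ bounded. So $A_{\eps,n}$ is bounded and uniformly Lipschitz in $x$, and by compactness $A_{\eps,n}\downarrow A_\eps$ as $n\to\infty$.

Write $Z_r$ and $D_r$ for $Z$ and $D$ evaluated at $(r,x_r,a(r))$. The noise cancels in the difference $x_r-\hat X(r)$, which has derivative $-\beta(r)$. By \eqref{eq:mart}, $Z_r+\int_s^rD_q\,dq$ is then a martingale on each of the events $\{|\hat X(s)|\le j\}$. Hence
\[
Z_s=E\Big[e^{-n(t-s)}Z_t+\int_s^te^{-n(r-s)}(D_r+nZ_r)\,dr\Bigm|\cE_s\Big].
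\]
As $a(r)\in\Gamma_r$, we have $Z_t\le M_\eps(t,x_t)$ and $D_r+nZ_r\le(A_{\eps,n}+nM_\eps)(r,x_r)$. After these substitutions the right side is $\cG_s$-measurable, by \eqref{eq:ind}. It therefore also bounds the conditional essential supremum of $Z_s$ given $\cG_\infty$, which is $M_\eps(s,x)$:
\[
M_\eps(s,x)\le E\Big[e^{-n(t-s)}M_\eps(t,x_t)+\int_s^te^{-n(r-s)}(A_{\eps,n}+nM_\eps)(r,x_r)\,dr\Bigm|\cE_s\Big].
\]
This holds for every initial time and, by continuity in $x$, for random initial points. Thus
\[
K_r=e^{-nr}M_\eps(r,x_r)+\int_s^re^{-nq}(A_{\eps,n}+nM_\eps)(q,x_q)\,dq
\]
satisfies $E[K_t-K_r\mid\cE_r]\ge0$ for $s\le r\le t$. Fubini's theorem gives
\begin{multline*}
M_\eps(t,x_t)-M_\eps(s,x)+\int_s^tA_{\eps,n}(r,x_r)\,dr\\
=e^{ns}(K_t-K_s)+\int_s^tne^{nr}(K_t-K_r)\,dr .
\end{multline*}
We condition on $\cG_s$ and let $n\to\infty$ to obtain \eqref{eq:sub}.

\medskip
\emph{Step 3: the limit of $A_\eps$ when $M$ is continuous.} Fix $(t,\omega)$ such that ($\Gamma1$), ($\Gamma2$) and \eqref{eq:lk} hold and $M(t,\cdot)$ is continuous, and drop $t$ from the notation. We claim that for every nonnegative $\zeta\in C_c(\R)$,
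\begin{equation}\label{eq:flux}
\limsup_{\eps\to0}\int\zeta A_\eps\,dx\le\int\zeta(x)\,d\big[h(x,M(x))\big].
\end{equation}
The right side is a Stieltjes integral against a continuous function of locally bounded variation.

By Dini's theorem $M_\eps\to M$ locally uniformly. Let $M_\eps$ be differentiable at $x$, let $a$ be a maximizer with $D=A_\eps(x)$, and put $y=x-\xi$.

Suppose first that $y>0$. Then $M_\eps'(x)=-C$ and $M_\eps(x)=\varpi-Cy\in[-R,R]$. By \eqref{eq:lk} and \eqref{eq:C}, each function $r\mapsto\bar H(\xi+r,v,\varpi-Cr)$ has second derivative at least $-\kappa-2\lambda C=C'$ on $[0,y]$. So $h(\xi+r,\varpi-Cr)-C'r^2/2$ is convex on $[0,y]$. By ($\Gamma2$), its right derivative at $0$ is at least $\gamma-C\beta$. Comparison with its left derivative at $y$ gives
\[
A_\eps(x)=\gamma-C\beta+C'y\le h'\big((x,M_\eps(x));(1,M_\eps'(x))\big).
\]

Suppose next that $y\le0$. Then $x\le\xi\le x+d_\eps$ and $M(x)-Cd_\eps\le\varpi\le M(\xi)$. By ($\Gamma2$) and \eqref{eq:Dform},
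\[
A_\eps(x)\le h'\big((\xi,\varpi);(1,M_\eps'(x))\big)+|C'|d_\eps .
\]
In both cases
\begin{equation}\label{eq:point}
A_\eps(x)\le h'\big(z_\eps(x);(1,M_\eps'(x))\big)+|C'|d_\eps,
\end{equation}
where $z_\eps(x)\to(x,M(x))$ locally uniformly.

We now show that the tangents of the graphs converge. Let $g_\eps$ and $g$ be the inverses of $x+\tilde M_\eps(x)$ and $x+\tilde M(x)$. They are $1$-Lipschitz, and $g_\eps\to g$ locally uniformly. The graphs of $M_\eps$ and $M$ are the Lipschitz curves
\[
\Upsilon_\eps(\tau)=\big(g_\eps(\tau),\tau-(1+C)g_\eps(\tau)\big),\qquad\Upsilon(\tau)=\big(g(\tau),\tau-(1+C)g(\tau)\big).
\]
Suppose that $l=\tilde M'(x)$ and all $l_\eps=\tilde M_\eps'(x)$ exist, as they do for a.e.\ $x$. The maximizer in \eqref{eq:supc} is $x+\eps l_\eps$, and it tends to $x$. Comparing it with the competitor $x+\eps l$ gives $(l_\eps-l)^2\le o(1)(1+|l_\eps|)$, so $l_\eps\to l$. By bounded convergence, for each compact interval $I$,
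\[
\int_I(g_\eps')^2d\tau=\int_{g_\eps(I)}\frac{dx}{1+\tilde M_\eps'}\longrightarrow\int_{g(I)}\frac{dx}{1+\tilde M'}=\int_I(g')^2d\tau .
\]
Since also $g_\eps'\to g'$ weakly, the convergence is strong in $L^2_{\rm loc}$. So every subsequence has a further subsequence along which $\Upsilon_\eps'\to\Upsilon'$ a.e.

The functions $A_\eps(g_\eps)g_\eps'$ are uniformly bounded by \eqref{eq:Dform}, and $\Upsilon_\eps'=g_\eps'\,(1,M_\eps'(g_\eps))$. By \eqref{eq:point} and the upper semicontinuity of $h'$, along such a subsequence,
\[
\limsup A_\eps(g_\eps)g_\eps'\le h'(\Upsilon;\Upsilon')=(h\circ\Upsilon)'\qquad\text{a.e.}
\]
The equality holds wherever $\Upsilon$ and $h\circ\Upsilon$ are both differentiable. The substitution $x=g_\eps(\tau)$ and Fatou's lemma now prove \eqref{eq:flux}.

\medskip
\emph{Step 4: the energy estimate.} Let $P_{s,t}v(x)=\int v(x+z)\,\mu_{s,t}(dz)$ and $V_{s,t}v=P_{s,t}(v^2)-(P_{s,t}v)^2$. Put $w_t=M_\eps(t,\cdot)+R_T\ge0$, and let $\|w\|$ be its uniform bound. For $t=s+\delta$, inequality \eqref{eq:sub} reads $w_s\le I_1+I_2$, where
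\[
I_1=E[P_{s,t}w_t\mid\cG_s],\qquad I_2=E\Big[\int_s^tP_{s,r}A_\eps(r,\cdot)\,dr\Bigm|\cG_s\Big].
\]
Hence $w_s^2\le I_1^2+2w_s(w_s-I_1)\le I_1^2+2w_sI_2$. Jensen's inequality gives
\begin{equation}\label{eq:var}
E[V_{s,t}w_t]\le E[P_{s,t}(w_t^2)-w_s^2]+2E\Big[w_s\int_s^tP_{s,r}A_\eps(r,\cdot)\,dr\Big].
\end{equation}

In the rest of the proof $c$ denotes constants independent of $C$, $\eps$ and $\delta$. The bounds on $\sigma$ and $\theta$ in A2 give
\begin{gather*}
\|P_{s,t}^*(\chi^2)-\chi^2\|_{L^1}\le c\delta,\\
\iint|\chi(x+z)-\chi(x)|^2\,dx\,\mu_{s,t}(dz)\le c\delta,
\end{gather*}
where $P^*_{s,t}$ is the adjoint for Lebesgue measure. By Plancherel's theorem and the second bound,
\begin{equation}\label{eq:planch}
\begin{aligned}
\frac1{2\pi}\int\Big(1-e^{-2\int_s^t\Psi_r(k)dr}\Big)|\widehat{\chi w_t}(k)|^2dk&=\int V_{s,t}(\chi w_t)\,dx\\
&\le2\int\chi^2V_{s,t}w_t\,dx+c\delta\|w\|^2 .
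\end{aligned}
\end{equation}

Multiply \eqref{eq:var} by $\chi^2/\delta$ and integrate over $x\in\R$ and $s\in(0,T-\delta)$. By the first bound and cancellation in time, the first term on the right contributes at most $c\|w\|^2$. As $\delta\to0$, the second tends to $2E\int_0^T\!\int\chi^2w_tA_\eps\,dx\,dt$. This is because $A_\eps$ is bounded, $\mu_{s,r}$ concentrates at $0$, and translations are continuous in $L^1_{\rm loc}(dt\,dx)$. We apply Lebesgue differentiation and Fatou's lemma to the left side of \eqref{eq:planch}, and obtain
\begin{equation}\label{eq:energy}
E\int_0^T\cD_t(\chi w_t)\,dt\le c\|w\|^2+4E\int_0^T\!\!\int\chi^2w_tA_\eps\,dx\,dt .
\end{equation}
By \eqref{eq:BV} the right side stays bounded as $\eps\to0$. Since $\cD_t(\chi)\le c$, lower semicontinuity shows that $\cD_t(\chi M(t,\cdot))<\infty$ for a.e.\ $(t,\omega)$.

The function $v=\chi M(t,\cdot)$ can have only jump discontinuities. If it has one, then $v\notin H^1$, and $\int|v(x+z)-v(x)|^2dx\ge c'|z|$ for some $c'>0$ and all small $z$. By \eqref{eq:UV} and \eqref{eq:D} this forces $\cD_t(v)=\infty$. Using countably many $\chi$, we conclude that $M(t,\cdot)$ is continuous for a.e.\ $(t,\omega)$.

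\medskip
\emph{Step 5: conclusion.} Step 3 now applies for a.e.\ $(t,\omega)$. It gives
\[
\limsup_{\eps\to0}\int\chi^2w_tA_\eps\,dx\le\int\chi^2(M+R_T)\,d[h(x,M)].
\]
After integration by parts the right side equals
\[
-\int(\chi^2)'(M+R_T)h(x,M)\,dx-\int\chi^2h(x,M)\,dM .
\]
Let $Q(x,y)=\int_0^yh(x,y')\,dy'$. For $|y|\le R_T$ this function is $c$-Lipschitz in $x$. Riemann sums show that the measure $d[Q(x,M)]-h(x,M)\,dM$ has a density bounded by $c$. One more integration by parts shows that the last display is at most $c$. Also $\limsup_{\eps\to0}\|w\|\le2R_T$. Thus \eqref{eq:energy}, \eqref{eq:BV} and Fatou's lemma give the bound in (i).

Finally, convolve \eqref{eq:sub} with $\eta$. By \eqref{eq:BV} the fields $\eta*A_\eps$ are uniformly bounded. By \eqref{eq:flux} their upper limit is at most $\partial_xh_M^\eta$ at every $x$, for a.e.\ $(r,\omega)$. Fatou's lemma and \eqref{eq:ind} give \eqref{eq:cons} for constant $x$. Continuity in $x$ extends it to $\cE_s$-measurable $x$.
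\end{proof}

\section{Optimal control without concavity}

We return to the maximization of $J$ over $\cA$. Recall that $R$ bounds the adjoint process and that $\lambda,\kappa$ satisfy \eqref{eq:lk}.

\begin{theorem}[Sufficient Maximum Principle without Concavity]\label{thm:main}
Consider the scalar system \eqref{eq:state} under A1 and A2, with noise of unbounded variation \eqref{eq:UV}. Let $\hat u\in\cA$ and $\hat p$ satisfy the adjoint equation \eqref{eq:adj}, the conditional maximum condition \eqref{eq:max} and the transversality condition
\begin{equation}\label{eq:TV}
\liminf_{t\to\infty}\,tR(t)=0 .
\end{equation}
Assume at least one of the following:
\begin{enumerate}
\item[(a)] $\displaystyle\int_0^\infty\kappa(t)\exp\Big(2\int_0^t\lambda(s)\,ds\Big)dt<\infty$;
\item[(b)] $\displaystyle\int_\R\frac{dk}{1+\Psi_t(k)}<\infty$ for a.e.\ $(t,\omega)$.
\end{enumerate}
Then $J(\hat u)\ge J(u)$ for all $u\in\cA$. Moreover there is a $\cG_t$-adapted field $w$ such that, for a.e.\ $(t,\omega)$, $w(t,\cdot)$ is continuous and $E[\hat p(t)\mid\cE_t]=w(t,\hat X(t))$.
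\end{theorem}

\begin{remark}
Condition (a) bounds $\bar H_{xx}$ from \emph{below}. It holds with $\kappa=0$ if the Hamiltonian is convex in $x$. It also holds for a finite horizon, when $f$ and $\hat p$ vanish after some time. If $b_{xx}$ is bounded and $f_{xx}$ and $R$ are $O(e^{-\rho t})$, it holds for $\rho>2\sup b_x$, and so for every $\rho>0$ if the drift does not depend on $x$. Condition (b) involves only the noise. It holds if $\sigma\ne0$, and for stable or tempered stable jumps of index $\alpha>1$.
\end{remark}

\begin{remark}
Since $|X^u(t)-\hat X(t)|\le2\Lambda t$, condition \eqref{eq:TV} makes $\hat p(t)(X^u(t)-\hat X(t))$ tend to $0$ along a sequence of times, uniformly in $u$ and $\omega$. It is a uniform counterpart of the terminal condition in \cite{HOP}. No integrability of $q$ or $r$ is assumed.
\end{remark}

\begin{proof}
Choose $T_j\uparrow\infty$ with $T_jR(T_j)\to0$. Put $\Lambda_1(t)=2\int_0^t\lambda(s)\,ds$ and
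\[
C_j(t)=e^{-\Lambda_1(t)}\Big(1+\int_t^{S_j}e^{\Lambda_1(r)}\kappa(r)\,dr\Big),\qquad0\le t\le T_j,
\]
where $S_j=\infty$ if (a) holds and $S_j=T_j$ otherwise. Each $C_j$ solves \eqref{eq:C}. Let $M_j,m_j$ be the corresponding envelopes. As $C_j$ is nondecreasing in $j$, there are limits $M_j\downarrow M$ and $m_j\uparrow m$. By dominated convergence they satisfy \eqref{eq:order} and the inequalities of Theorem \ref{thm:env}(ii) for all $0<s<t<\infty$.

\medskip
\emph{Continuity of the limits.} In case (a) the envelopes do not depend on $j$, and Theorem \ref{thm:env}(i) applies. In case (b), the same theorem and Fatou's lemma give $\liminf_j\cD_t(\chi M_j)<\infty$ for a.e.\ $(t,\omega)$. For $v\in C_c(\R)$, Fourier inversion and the Cauchy--Schwarz inequality give
\[
|v(x+y)-v(x)|^2\le c\big(\|v\|_{L^2}^2+\cD_t(v)\big)\int\frac{|e^{iky}-1|^2}{1+\Psi_t(k)}\,dk .
\]
By (b) the integral tends to $0$ with $y$. So a subsequence of $\chi M_j(t,\cdot)$ is equicontinuous, and the same is true for $m_j$. In both cases $M(t,\cdot)$ and $m(t,\cdot)$ are continuous for a.e.\ $(t,\omega)$.

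\medskip
\emph{The limits coincide.} Fix $s>0$ and $T=T_j>s$. For $s\le r\le T$ put
\begin{align*}
e(r,x)&=E\big[(M_j^\eta-m_j^\eta)(r,x+L_{s,r})\big],\\
\Phi(r,x)&=E\big[(h^\eta_{M_j}-h^\eta_{m_j})(r,x+L_{s,r})\big].
\end{align*}
Then $|\Phi|\le\Lambda e$ and $0\le e(T,\cdot)\le2R(T)$. By Theorem \ref{thm:env}(ii),
\[
e(r,x)\le e(T,x)+\int_r^T\partial_x\Phi(q,x)\,dq .
\]
Let $l>0$ and $l_r=l+\Lambda(r-s)$. Take $r=s+(|x|-l)^+/\Lambda$ and integrate over $|x|\le l_T$. This gives
\begin{multline*}
\int_{-l}^le(s,x)\,dx+\Lambda\int_s^T[e(r,l_r)+e(r,-l_r)]\,dr\\
\le\int_{-l_T}^{l_T}e(T,x)\,dx+\int_s^T[\Phi(r,l_r)-\Phi(r,-l_r)]\,dr .
\end{multline*}
Since $|\Phi|\le\Lambda e$, we get
\[
E\int_{-l}^l(M^\eta-m^\eta)(s,x)\,dx\le\int_{-l}^le(s,x)\,dx\le4(l+\Lambda T_j)R(T_j)\longrightarrow0 .
\]
So for each $s>0$, a.s., $M(s,\cdot)=m(s,\cdot)$ Lebesgue-a.e. Hence $w=M$ satisfies \eqref{eq:cons} with equality. For a.e.\ $(t,\omega)$ the two limits are continuous, and so agree at every point. Then \eqref{eq:order} yields
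\begin{equation}\label{eq:pw}
p(t)=w(t,\hat X(t))\qquad\text{for a.e. }(t,\omega).
\end{equation}

\medskip
\emph{Verification.} Let $u\in\cA$ have state $X$, and put $Y=X-L$. Then $Y(0)=x_0$ and $Y'(t)=b(t,X(t),u(t))$. Use the equality in \eqref{eq:cons} between the times $t$ and $T$, at the point $X(t)$. Multiply it by $Y'(t)$, take expectations and integrate over $t\in(0,T)$:
\begin{align*}
E\int_0^Tw^\eta(t,X(t))Y'(t)\,dt
&=E\int_0^Tw^\eta(T,Y(t)+L(T))Y'(t)\,dt\\
&\quad+E\int_0^T\!\!\int_0^r\partial_xh_w^\eta(r,Y(t)+L(r))Y'(t)\,dt\,dr\\
&=E\int_{x_0+L(T)}^{X(T)}w^\eta(T,x)\,dx\\
&\quad+E\int_0^T\big[h_w^\eta(r,X(r))-h_w^\eta(r,x_0+L(r))\big]dr .
\end{align*}
Subtract the same identity for $\hat u$. The terminal terms leave $E\int_{\hat X(T)}^{X(T)}w^\eta(T,x)\,dx$, whose modulus is at most $2\Lambda TR(T)$. Let the support of $\eta$ shrink to $0$. By the continuity of $w(t,\cdot)$ and dominated convergence, the functional
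\[
G_T(u)=E\int_0^T\big[h\big(t,X(t),w(t,X(t))\big)-w(t,X(t))\,b(t,X(t),u(t))\big]dt
\]
satisfies $|G_T(u)-G_T(\hat u)|\le2\Lambda TR(T)$.

By the definition of $h$, we have $E\int_0^T\bar f(t,X(t),u(t))\,dt\le G_T(u)$. For $\hat u$ this is an equality, by \eqref{eq:max2} and \eqref{eq:pw}. Taking $T=T_j\to\infty$ gives $J(u)\le J(\hat u)$.
\end{proof}

Suppose now that $\sigma$ and $\theta=\theta(z)$ are deterministic and independent of time, so that $L$ is an integrable L\'evy process. Then \eqref{eq:UV} fails exactly when $\sigma=0$ and $\int|\theta|\,d\nu<\infty$. The next result shows that \eqref{eq:UV} is necessary, as well as sufficient, for the principle in case (a) to hold for all problems driven by $L$.

\begin{theorem}[Failure for Bounded Variation]\label{thm:sharp}
Let $\sigma=0$, $\theta=\theta(z)$ and $\int|\theta|\,d\nu<\infty$. Let $\rho>0$ be arbitrary, and take
\[
U=[-1,1],\qquad b(t,x,v)=v+\int\theta\,d\nu,\qquad f(t,x,v)=e^{-\rho t}\ln\cosh x .
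\]
For all $x_0$ in some nonempty open interval there is an extremal control which satisfies \eqref{eq:TV} and (a) but is not optimal.
\end{theorem}

\begin{proof}
Let $S(t)=\int_0^t\!\int\theta(z)\,N(dz,ds)$, so that $X(t)=x_0+\int_0^tu\,ds+S(t)$. Let $\sgn_\pm$ be the sign function with $\sgn_\pm(0)=\pm1$, and consider
\begin{equation}\label{eq:thr}
Y(t)=S(t)+\int_0^t\sgn_\pm Y(s)\,ds .
\end{equation}
The function $\sgn_+$ is nondecreasing and right-continuous. So the Picard iterates started at $S(t)+t$ decrease to the greatest solution $Y^+$ of the equation with $\sgn_+$, and $Y^+$ is adapted to $S$. In the same way $S(t)-t$ leads to the least solution $Y^-$ of the equation with $\sgn_-$.

Consider two paths with the same noise increments, each having drift $\sgn_+$ or $\sgn_-$. If they are strictly ordered at some time, they stay so. Indeed their difference is continuous, and it is nondecreasing while it is positive.

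A driftless L\'evy process of bounded variation satisfies $S(t)/t\to0$ a.s.\ as $t\downarrow0$ \cite[Theorem 43.20]{Sato}. Hence $Y^\pm(t)=S(t)\pm t$ for small $t$, and so $Y^+(t)>Y^-(t)$ for all $t>0$. The continuous functions
\[
\Pi^\pm(x)=E\int_0^\infty e^{-\rho t}\tanh(x+Y^\pm(t))\,dt
\]
therefore satisfy $\Pi^-<\Pi^+$. Each increases from $-1/\rho$ to $1/\rho$. The set $I=\{\Pi^-<0<\Pi^+\}$ is open, and it contains the zero of $\Pi^++\Pi^-$.

Let $x_0\in I$. The controls $u^\pm(t)=\sgn_\pm Y^\pm(t-)$ have states $x_0+Y^\pm$ and adjoint processes
\[
p^\pm(t)=E\Big[\int_t^\infty e^{-\rho s}\tanh(x_0+Y^\pm(s))\,ds\Bigm|\cF_t\Big].
\]
We may take $R(t)=e^{-\rho t}/\rho$ and $\lambda=\kappa=0$, so \eqref{eq:TV} and (a) hold.

Fix $t$, and let $\tilde Y^\pm$ be built in the same way from $S(t+\cdot)-S(t)$. They are independent of $\cF_t$. If $Y^+(t)\ge0$, then $Y^+(t+\cdot)\ge\tilde Y^+$. This follows from the ordering property if $Y^+(t)>0$, and from the maximality of $Y^+$ if $Y^+(t)=0$. On this event $p^+(t)\ge e^{-\rho t}\Pi^+(x_0)>0$. If $Y^+(t)<0$, then $Y^+(t+\cdot)\le\tilde Y^-$, and so $p^+(t)\le e^{-\rho t}\Pi^-(x_0)<0$. Thus $u^+p^+=|p^+|$ a.e., and $u^+$ is extremal. The symmetric argument applies to $u^-$.

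The controls $u^\pm$ do not depend on $x_0$, and
\[
\frac{d}{dx_0}\big[J(u^+)-J(u^-)\big]=\Pi^+(x_0)-\Pi^-(x_0)>0 .
\]
So for every $x_0\in I$, with at most one exception, one of these two extremal controls is strictly worse than the other.
\end{proof}

\section{Examples}

The first two examples use Theorem \ref{thm:main} in the form given in Theorem \ref{thm:nec} below. The last two show that two of its restrictions are needed.

\begin{example}[Steering with a Hidden Disturbance]
Let $L$ be a L\'evy process as in \eqref{eq:state}, of unbounded variation. Let $dX=u\,dt+dL$ with $U=[-1,1]$, and
\[
J(u)=E\int_0^\infty e^{-\rho t}F(X(t)+\Xi(t))\,dt,\qquad F\in C_b^2(\R),\quad\rho>0 .
\]
Here $\Xi$ is a predictable disturbance and $\cG_t$ is any information about it, with $(\Xi,\cG_\infty)$ independent of $(B,N)$. We obtain $\bar f$ by integrating against the conditional law of $\Xi(t)$. Since $b_x=0$, for every $\rho>0$ a control is optimal if and only if $u(t)p(t)=|p(t)|$ a.e., where
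\[
p(t)=E\Big[\int_t^\infty e^{-\rho s}F'(X(s)+\Xi(s))\,ds\Bigm|\cE_t\Big].
\]
The function $F$ may have any number of local maxima. The noise may be normal inverse Gaussian, which has the critical index $1$. It may also be one-sided and purely atomic, as for $\sigma=0$, $\theta(z)=z$ and $\nu=\sum_{n\ge1}n^{-1}2^n\delta_{2^{-n}}$.
\end{example}

\begin{example}[Consumption with Increasing Returns]
Let $K=e^X$ be a capital stock with convex-concave production $K^2/(1+K^2)$, depreciation rate $\mu$ and relative consumption rate $u\in[0,\bar u]$. Take
\begin{gather*}
dX(t)=\Big(\frac1{2\cosh X(t)}-\mu-u(t)\Big)dt+dL(t),\\
f(t,x,v)=e^{-\rho t}\big(1-\exp(-ve^x)\big).
\end{gather*}
The Hamiltonian is not concave in $x$, and $b_x\le1/4$. For any noise of unbounded variation and $\rho>1/2$, the maximum condition with the adjoint process \eqref{eq:cauchy} characterizes optimality. Under (b), for every $\rho>0$, each extremal control satisfying \eqref{eq:TV} is optimal.
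\end{example}

\begin{example}[Unobserved Noise]
Let $dX=u\,dt+dB$, $x_0=0$, $U=[-1,1]$ and $f=-\mathbf 1_{[0,1]}(t)\cos x$, but let $\cE_t$ be trivial. For $\hat u=0$ the adjoint process
\[
\hat p(t)=E\Big[\int_{t\wedge1}^1\sin B(s)\,ds\Bigm|\cF_t\Big]
\]
has mean zero and vanishes for $t\ge1$. So \eqref{eq:max}, \eqref{eq:TV}, (a) and (b) all hold. However,
\[
J(u)=-\int_0^1e^{-t/2}\cos\Big(\int_0^tu(s)\,ds\Big)dt,
\]
and $\hat u$ is the worst control.
\end{example}

\begin{example}[Two State Variables]
Let $dX=b\,dt+dL$ in $\R^2$, where $L_1,L_2$ are independent standard symmetric $\alpha$-stable processes with $1<\alpha\le2$. Each satisfies (b). Let $U=[0,1]$ and $f=v\mathbf 1_{[0,1)}(t)$. On $[0,1)$ let $b=(v,0)$. On $[j,j+1)$, $j\ge1$, let $b=(0,A\sin x_1)$ for odd $j$ and $b=(A\sin x_2,0)$ for even $j$, where $A>0$.

Take $\hat u=0$ and $\hat p=(-2,0)$ on $[0,1]$. The maximum condition holds there, and after time $1$ the Hamiltonian does not depend on $v$. Yet $J(\hat u)=0<1=J(1)$.

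We extend $\hat p$ to a rapidly decaying solution of the adjoint equation. Suppose that $j$ is odd and $\hat p(j)=(y,0)$. Put
\[
S=\int_j^{j+1}\cos\hat X_1(s)\,ds,\qquad\zeta=\frac{y\,(S-E[S\mid\cF_j])}{A\Var(S\mid\cF_j)}.
\]
The conditional variance is at least $v_0=\min_x\Var\int_0^1\cos(x+L_1(s))\,ds$. This minimum is positive. Indeed the variance is continuous and periodic in $x$, and with positive probability $L_1$ stays near any given level during most of $[0,1]$. On $[j,j+1]$ let
\[
\hat p_2(t)=E[\zeta\mid\cF_t],\qquad\hat p_1(t)=A\,E\Big[\zeta\int_t^{j+1}\cos\hat X_1(s)\,ds\Bigm|\cF_t\Big].
\]
Then $\hat p_2$ and $\hat p_1+\int_j^\cdot A\hat p_2\cos\hat X_1\,ds$ are martingales, which is the adjoint equation. The value at $j$ is $(y,0)$, and the value at $j+1$ is $(0,\zeta)$, with $|\zeta|\le2|y|/(Av_0)$. For even $j$ we exchange the coordinates. Given any $\rho>0$, a large $A$ gives $\|\hat p(t)\|_\infty=O(e^{-\rho t})$. So case (b) of Theorem \ref{thm:main} does not extend to two state variables driven by such noises.
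\end{example}

\section{Necessary and Sufficient Maximum Principle}

For discounted problems the adjoint process is explicit, and Theorem \ref{thm:main} becomes a characterization. Part (i) below is the classical needle variation argument, included for completeness.

\begin{theorem}[Characterization of Optimality]\label{thm:nec}
Assume A1 and A2. Suppose that there are constants $c$ and $\rho>\lambda\ge0$ with
\[
b_x\le\lambda,\qquad|b_{xx}|\le c,\qquad|f_x|+|f_{xx}|\le ce^{-\rho t}.
\]
For $\hat u\in\cA$ put $\hat p(t)=E[\hat P(t)\mid\cF_t]$, where
\begin{equation}\label{eq:cauchy}
\hat P(t)=\int_t^\infty\exp\Big(\int_t^sb_x(r,\hat X(r),\hat u(r))\,dr\Big)f_x(s,\hat X(s),\hat u(s))\,ds .
\end{equation}
\begin{enumerate}
\item[(i)] If $\hat u$ is optimal, then \eqref{eq:max} holds.
\item[(ii)] Assume also \eqref{eq:UV}, and either $\rho>2\lambda$ or (b). Then $\hat u$ is optimal if and only if \eqref{eq:max} holds.
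\end{enumerate}
\end{theorem}

\begin{proof}
We have $\hat P'=-f_x-b_x\hat P$, so $\hat p$ satisfies \eqref{eq:adj} with $R(t)=ce^{-\rho t}/(\rho-\lambda)$. We may take $\kappa(t)=O(e^{-\rho t})$. Thus (ii) follows from (i) and Theorem \ref{thm:main}.

To prove (i), fix $v\in U$ and put
\[
\Delta(t)=H(t,\hat X(t),v,\hat p(t))-H(t,\hat X(t),\hat u(t),\hat p(t)).
\]
Let $\mathcal O$ be the set on which the $\cE_t$-predictable projection of $\Delta$ is positive. Let $u=v$ on $\mathcal O\cap((t_0,t_0+\delta]\times\Omega)$ and $u=\hat u$ elsewhere, and let $X$ be its state. Denote by $b^\delta(t)$ and $f^\delta(t)$ the averages of $b_x(t,\cdot,u(t))$ and $f_x(t,\cdot,u(t))$ over the segment from $\hat X(t)$ to $X(t)$. Then
\[
(X-\hat X)'=b^\delta\,(X-\hat X)+b(t,\hat X,u)-b(t,\hat X,\hat u).
\]
Define $P^\delta$ by \eqref{eq:cauchy} with $b^\delta,f^\delta$ in place of $b_x,f_x$. Variation of constants and Fubini's theorem give
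\[
J(u)-J(\hat u)=E\int_{t_0}^{t_0+\delta}\mathbf 1_{\mathcal O}\big[H(t,\hat X,v,P^\delta)-H(t,\hat X,\hat u,P^\delta)\big]dt .
\]
We have $|X(t)-\hat X(t)|\le2\Lambda\delta e^{\lambda t}$. Since $\rho>\lambda$, dominated convergence shows that $\sup_{[t_0,t_0+\delta]}|P^\delta-\hat P|\to0$ boundedly as $\delta\to0$. Therefore
\[
0\ge J(u)-J(\hat u)=\int_{t_0}^{t_0+\delta}E[\mathbf 1_{\mathcal O}(t)\Delta(t)]\,dt+o(\delta).
\]
For a.e.\ $t$ the integrand equals $E\big[(E[\Delta(t)\mid\cE_t])^+\big]$. It must vanish at each of its Lebesgue points, which proves \eqref{eq:max}.
\end{proof}

\end{document}
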